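**Letter**

Claude

*Autonomous unpublished manuscript*

# A Short Proof of the Error Bounds for a Noise-Masked Distributed Subgradient Algorithm

Dear Editor,

This letter gives a short, self-contained proof of the error bounds of Xu *et al.* [1, Theorem 2] for privacy-preserving economic dispatch. The setting is that of [1]: a scalar multiplier, convex Lipschitz dual costs, a constant stepsize, summable noise, and symmetric weights bounded below on a network that is connected over every $N$ consecutive rounds. The printed statement contains errors and is false verbatim. We prove a corrected statement with smaller constants, and show by examples that the corrections are needed.

In a distributed subgradient method, each agent averages its neighbors' estimates and then takes a step on its own cost. Averaging pulls the estimates together, while the steps push them apart. Once their disagreement is bounded, a few lines of classical subgradient analysis finish the proof. The difficulty lies in the disagreement bound.

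The usual route is that of Nedić and Ozdaglar [2], whose estimate on matrix products is quoted in [1]. (The proofs of [1] are deferred to a supplement, which we have not seen.) The shortest version known to us, presented in [3], shows that long products of weight matrices are positive, that positive matrices contract the spread of a vector, and that consensus is therefore geometric. One then unrolls the perturbed iteration and sums a geometric series. The resulting constant is exponential in the number $m$ of agents. A longer analysis of the variance [4] reduces it to order $Nm^3/\kappa$ [5], where $\kappa$ bounds the nonzero weights from below. A recent Lyapunov method [6] avoids the unrolling, but it assumes contraction of the matrix products.

We replace this chain by one invariant: *however the agents are split into two groups, the two group averages of the noise-free part of the state differ by at most a fixed constant.* The ingredients have precedents. Inductive bounds on the load of every subset of nodes appear in dynamic load balancing [7], [8]. Our averaging step is one step of the evolving-set process of Morris and Peres [9], a relative of the method of Lovász and Simonovits [10]. Waiting for a link to cross a given cut is used in [4], and the closing subgradient calculation is that of [2]. We are not aware of an earlier use of this combination for the present problem.

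The contributions are as follows. 1) The disagreement bound is proved by a single induction, without matrix products, a mixing rate, or a stopped model. 2) The same induction gives a constant of order $Nm^2/\kappa$, which is the best possible order. 3) The noise is removed by a subtraction, and its contribution to the bounds tends to zero. The separate privacy claim [1, Theorem 3] is not treated.

**Problem formulation:** Generators $i\in V=\{1,\dots,m\}$, $m\ge2$, choose outputs $g_i$ in compact intervals $\Omega_i$ so as to minimize $\sum_i f_i(g_i)$ subject to $\sum_i g_i=\sum_i D_i$. The dual problem is to minimize

$$F(\lambda)=\sum_{i=1}^m F_i(\lambda),\qquad F_i(\lambda)=\max_{g\in\Omega_i}\{\lambda(g-D_i)-f_i(g)\}.$$

Let $\lambda^*$ be a solution and $F^*=F(\lambda^*)$. In round $k$, agent $j$ broadcasts its estimate $\lambda^j(k)$ masked by a noise $o_j(k)$. In vector form, the algorithm is

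$$\lambda(k+1)=W(k)\big(\lambda(k)+o(k)\big)-\alpha\, d(k), \tag{1}$$

where $\alpha>0$ and $d_i(k)$ is any subgradient of $F_i$ at $\lambda^i(k)$. We say that round $k$ *crosses* $S\subset V$ if $w_{ij}(k)>0$ for some $i\in S$ and $j\notin S$.

*Assumption 1:* Each $W(k)=(w_{ij}(k))$ is symmetric and stochastic. Its diagonal entries and all its nonzero entries are at least $\kappa>0$.

*Assumption 2:* Every nonempty proper subset of $V$ is crossed at least once in any $N$ consecutive rounds.

*Assumption 3:* $\sum_{k\ge0}\sum_j|o_j(k)|<\infty$.

*Assumption 4:* Each $F_i$ is convex and $Q$-Lipschitz on $\mathbb R$, with $Q>0$, and $\max_i|\lambda^i(0)|\le\alpha R$.

Assumptions 1–3 follow from Assumptions 4–7 of [1]. Some row of some $W(k)$ has two nonzero entries, so $\kappa\le1/2$.

*Remark 1:* Two conventions are needed to read [1]. First, its dual function $K=-F$ is concave and is maximized, so its bounds $K(\cdot)\le K^*+\cdots$ say nothing if taken literally. As in [2], we apply the iteration and the bounds to the convex function. Second, $Q$ must bound all subgradients, and not only those used in (1); see Example 2. In the dispatch problem, $Q=\max_i\max_{g\in\Omega_i}|g-D_i|$ will do.

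**Main results:** Write $\bar x$ for the mean of the entries of $x\in\mathbb R^m$. Put $h(p)=p(m-p)$ and $\mu=\lfloor m^2/4\rfloor$, so that $h(p)\le\mu$ for integers $p$. For $S\subseteq V$, define

$$\Delta_S(x)=\sum_{i\in S}\sum_{j\notin S}(x_i-x_j)=m\sum_{i\in S}(x_i-\bar x).$$

Thus $\Delta_S(x)$ is $h(|S|)$ times the difference between the averages of $x$ inside and outside $S$. In particular, $\Delta_S(x)\le2\|x\|_\infty h(|S|)$.

*Lemma 1:* Let Assumptions 1 and 2 hold. Suppose that $y(k+1)=W(k)y(k)+u(k)$, with $\|y(0)\|_\infty\le r$ and $\|u(k)\|_\infty\le\delta$. Put $b=2r+N\mu\delta/\kappa$. Then

$$\Delta_S(y(k))\le b\,h(|S|)\qquad\text{for all }S\subseteq V,\ k\ge0. \tag{2}$$

Consequently, $|y_i(k)-\bar y(k)|\le b$ and $\sum_i|y_i(k)-\bar y(k)|\le mb/2$.

*Proof:* We use strong induction on $k$. Both sides of (2) vanish for $S=\emptyset$ and $S=V$, so fix $S$ with $0<p=|S|<m$. If a round does not cross $S$, its averaging preserves the sums over $S$ and over $V$, and hence preserves $\Delta_S$. Each perturbation adds at most $2\delta h(p)$.

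If no round before $k$ crosses $S$, which includes the case $k=0$, then $k<N$. Since $\mu/\kappa\ge2$, we get $\Delta_S(y(k))\le(2r+2N\delta)h(p)\le b\,h(p)$.

Otherwise, let $t<k$ be the last round that crosses $S$. Then $k-t\le N$, and $2N\delta h(p)\le2\kappa b$, so

$$\Delta_S(y(k))\le\Delta_S\big(W(t)y(t)\big)+2\kappa b. \tag{3}$$

The numbers $c_j=\sum_{i\in S}w_{ij}(t)$ lie in $[0,1]$ and sum to $p$. Draw $\theta$ uniformly from $(0,1)$ and let $A=\{j:c_j>\theta\}$. Then $\Pr(j\in A)=c_j$ and $\mathbb E|A|=p$. The induction hypothesis at time $t$ gives

$$\begin{aligned}\Delta_S\big(W(t)y(t)\big)&=m\sum_jc_j\big(y_j(t)-\bar y(t)\big)=\mathbb E\,\Delta_A(y(t))\\&\le b\,\mathbb E\,h(|A|)=b\big(h(p)-\operatorname{Var}|A|\big).\end{aligned} \tag{4}$$

Choose $a\in S$ and $a'\notin S$ with $w_{aa'}(t)=w_{a'a}(t)\ge\kappa$. This link and the diagonal entries show that $c_j\ge\kappa$ on $S\cup\{a'\}$, and that $c_j\le1-\kappa$ outside $S\setminus\{a\}$. Hence $|A|\ge p+1$ if $\theta<\kappa$, and $|A|\le p-1$ if $\theta>1-\kappa$. So $\operatorname{Var}|A|\ge2\kappa$, and (3) and (4) give (2).

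For the first consequence, apply (2) to $\{i\}$ and to its complement. For the second, take $S=\{i:y_i(k)>\bar y(k)\}$. The sum in question then equals $2\Delta_S(y(k))/m\le2b\mu/m\le mb/2$. ∎

Next we separate out the noise. Let $n(k)$ be the response of the network to the noise alone,

$$n(0)=0,\qquad n(k+1)=W(k)\big(n(k)+o(k)\big),$$

and put

$$\phi=\frac1m\sum_{s\ge0}\sum_jo_j(s),\qquad \eta(k)=\max_i|n_i(k)-\phi|,\qquad \eta=\sup_k\eta(k).$$

Averaging does not increase the maximum norm, so $\eta\le2\sum_s\|o(s)\|_\infty<\infty$. The reference sequence of [1, (9), (10)] is

$$\tau(0)=\phi+\frac1m\sum_j\lambda^j(0),\qquad\tau(k+1)=\tau(k)-\frac\alpha m\sum_jd_j(k). \tag{5}$$

A hat denotes a time average; for example, $\hat\tau(k)=\frac1k\sum_{s=0}^{k-1}\tau(s)$.

*Theorem 1:* Let Assumptions 1–4 hold, and put $\Gamma=2R+N\mu Q/\kappa$.

1) For all $i$ and all $k\ge0$,

$$|\tau(k)-\lambda^i(k)|\le\alpha\Gamma+\eta(k).$$

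2) For all $i$ and all $k\ge1$, with $T_k=m|\tau(0)-\lambda^*|^2/(2k\alpha)$,

$$F(\hat\tau(k))\le F^*+T_k+\tfrac12m\alpha Q^2+mQ\big(\alpha\Gamma+2\hat\eta(k)\big),$$

$$F(\hat\lambda^i(k))\le F^*+T_k+\tfrac12m\alpha Q^2+mQ\big(2\alpha\Gamma+3\hat\eta(k)\big).$$

*Proof:* The difference $y=\lambda-n$ satisfies $y(0)=\lambda(0)$ and $y(k+1)=W(k)y(k)-\alpha d(k)$. So Lemma 1 applies with $b=\alpha\Gamma$, and $\tau(k)=\bar y(k)+\phi$. Since

$$\lambda^i(k)-\tau(k)=\big(y_i(k)-\bar y(k)\big)+\big(n_i(k)-\phi\big),$$

we obtain part 1), and also $2\sum_j|\lambda^j(k)-\tau(k)|\le m\big(\alpha\Gamma+2\eta(k)\big)$.

At any time $s$, the subgradient inequality and the Lipschitz bound give

$$\begin{aligned}d_j(\tau-\lambda^*)&\ge F_j(\lambda^j)-F_j(\lambda^*)-Q|\lambda^j-\tau|\\&\ge F_j(\tau)-F_j(\lambda^*)-2Q|\lambda^j-\tau|.\end{aligned}$$

Sum over $j$ and expand the square using (5):

$$|\tau(s+1)-\lambda^*|^2\le|\tau(s)-\lambda^*|^2+\alpha^2Q^2-\frac{2\alpha}m\Big[F(\tau(s))-F^*-mQ\big(\alpha\Gamma+2\eta(s)\big)\Big].$$

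Summing over $s<k$ and using the convexity of $F$ gives the first bound of part 2). The second follows because $F$ is $mQ$-Lipschitz and $|\hat\lambda^i(k)-\hat\tau(k)|\le\alpha\Gamma+\hat\eta(k)$. ∎

This completes the analysis, and it remains to compare constants with [1]. Put $N_0=(m-1)N$ and

$$R_1=1+\frac{R+Q}{Q}\cdot\frac{m(1+\kappa^{-N_0})}{1-\kappa^{N_0}}\sum_{s=0}^{k-1}(1-\kappa^{N_0})^{(k-s-1)/N_0}.$$

In [1], both occurrences of $1-\kappa^{N_0}$ are misprinted as the negative number $1-\kappa^{-N_0}$; compare [2].

*Corollary 1 (Theorem 2 of [1], corrected):* Under Assumptions 1–4, for all $i$ and all $k\ge1$,

$$|\tau(k)-\lambda^i(k)|\le2\alpha QR_1+\eta, \tag{6}$$

$$F(\hat\tau(k))\le F^*+T_k+\frac{4\alpha^2Q^2R_1+m\alpha^2Q^2}{2\alpha}+2mQ\eta, \tag{7}$$

$$F(\hat\lambda^i(k))\le F^*+T_k+\frac{4\alpha^2QR_1+4\alpha^2(R_1+1)Q^2}{2\alpha}+mQ\eta+2mQ\eta. \tag{8}$$

*Proof:* We have $\mu\le2^{m-2}$, $N\le2^{(N-1)(m-1)}$ and $\kappa\le1/2$. Hence $N\mu\le2^{N_0-1}\le\kappa^{1-N_0}$, and so $\Gamma\le(R+Q)\kappa^{-N_0}$. Keeping only the term $s=k-1$ in $R_1$ gives $m(\Gamma+Q)\le QR_1$. Substitute this and $\hat\eta(k),\eta(k)\le\eta$ into Theorem 1. ∎

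*Remark 2:* Bounds (6)–(8) differ from the printed ones in three ways.

(i) The signed quantity $\phi$ is replaced by $\eta$.

(ii) In (7), the term $4\alpha^2QR_1$ is replaced by $4\alpha^2Q^2R_1$.

(iii) In (7) and (8), the term $m^2\phi/(2\alpha)$ is replaced by $2mQ\eta$.

If $Q\le2$, change (ii) can be omitted, since $m\alpha Q\Gamma\le\alpha Q^2R_1\le2\alpha QR_1$. If $\alpha Q\le m/4$, the last term can be kept as $m^2\eta/(2\alpha)$, since this is then at least $2mQ\eta$. Examples 1–3 show that none of the changes can be omitted in general.

*Remark 3:* In [1], $\phi$ is introduced as the limit of $n_i(k)$. This is not needed above, but it also follows from Lemma 1. Let $z(k+1)=W(k)z(k)$ for $k\ge s$, where $z(s)$ has mean zero. Then $x(k)=(k-s)z(k)$ satisfies $x(s)=0$ and $x(k+1)=W(k)x(k)+z(k+1)$. Lemma 1, started at time $s$, gives

$$(k-s)\|z(k)\|_\infty\le(N\mu/\kappa)\|z(s)\|_\infty.$$

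So the response to each $o(s)$ converges to its mean. It is bounded by $\|o(s)\|_\infty$, which is summable, so $n_i(k)\to\phi$ by dominated convergence. Thus the noise terms $\eta(k)$ and $\hat\eta(k)$ in Theorem 1 tend to zero.

**Examples:** Each $F_i$ below is the dual function of a generator with zero cost, and each noise sequence has finite support. Note that $R_1$ is bounded in $k$, and depends on $R$ and $Q$ only through $R/Q$.

*Example 1 (change (i)):* Take $F_i\equiv0$, $\lambda(0)=0$ and $R=0$. Then $\lambda(k)=n(k)$ and $\tau(k)=\phi$, so $\max_i|\tau(k)-\lambda^i(k)|=\eta(k)$ for every $\alpha$. Letting $\alpha\to0$ shows that no noise term independent of $\alpha$ can be smaller than $\eta(k)$ in part 1). For $m=2$, off-diagonal weight $1/4$, and the single noise vector $o(0)=(1,-1)$, we have $\phi=0$ but $\eta(1)=1/2$.

*Example 2 (change (ii)):* Take $m=2$, off-diagonal weight $\kappa=1/16$, no noise, $F_1=Q|\lambda|$ and $F_2=-Q\lambda/2$. The state $(0,8\alpha Q)$ is stationary for $d=(Q/2,-Q/2)$. Starting there, $R=8Q$ and $F(\hat\tau(k))-F^*=2\alpha Q^2$. As $k\to\infty$, the printed bound allows only $\alpha Q^2+2\alpha Q\sup_kR_1$, which is smaller for large $Q$. Making $F_1$ steeper on $\lambda>0$ leaves the trajectory unchanged and makes the gap arbitrarily large. This justifies the second convention in Remark 1.

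*Example 3 (change (iii)):* Take $m=3$, $F_1\equiv0$, $F_2=F_3=Q|\lambda|$, $\lambda(0)=0$ and $R=0$. Let $W$ have diagonal entries $1/2$ and other entries $1/4$. Since $W$ is invertible, the noise $o(s)=W^{-1}n(s+1)-n(s)$ produces any prescribed response. Prescribe $n(s)=(2L,0,0)$ for $1\le s\le k$ and $n(s)=(L,L,L)$ afterward, where $L>0$. Then $\phi=\eta=L$.

With zero subgradients, $\lambda(s)=n(s)$ and $\tau(s)=L$ for $s\le k$. The two optimality gaps are therefore $2QL$ and $4QL(k-1)/k$. As $k\to\infty$, the printed bounds allow $9L/(2\alpha)$ and $3QL+9L/(2\alpha)$, respectively, plus terms independent of $L$. Both fail for large $L$ when $\alpha Q>9/2$.

*Example 4 (sharpness of $\Gamma$):* Let $m$ be even and $\kappa\le1/3$, with $\lambda(0)=0$, $R=0$ and no noise. Once every $N$ rounds, activate the path $1,2,\dots,m$ with edge weights $\kappa$, and otherwise let $W(k)=I$. Take $F_i=-Q\lambda$ for $i\le m/2$ and $F_i=Q\lambda$ for the remaining agents.

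The states just before the active rounds obey $v\mapsto Wv-N\alpha d$, where $W$ is the path matrix and $d$ is constant with mean zero. They converge to the mean-zero fixed point, which satisfies

$$\kappa(v_p-v_{p+1})=N\alpha Q\min(p,m-p),\qquad 1\le p<m.$$

Summing gives $v_1-v_m=N\alpha Q\mu/\kappa=\alpha\Gamma$. So some agent's distance from $\tau$ approaches at least $\alpha\Gamma/2$, and for these parameters part 1) of Theorem 1 is sharp within a factor of two.

**References**

[1] Q. Xu, C. Yu, X. Yuan, Z. Fu, and H. Liu, "A privacy-preserving distributed subgradient algorithm for the economic dispatch problem in smart grid," *IEEE/CAA J. Autom. Sinica*, vol. 10, no. 7, pp. 1625–1627, 2023.

[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Automatic Control*, vol. 54, no. 1, pp. 48–61, 2009.

[3] A. Nedić, A. Olshevsky, and M. G. Rabbat, "Network topology and communication-computation tradeoffs in decentralized optimization," *Proc. IEEE*, vol. 106, no. 5, pp. 953–976, 2018.

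[4] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Automatic Control*, vol. 54, no. 11, pp. 2506–2517, 2009.

[5] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "Distributed subgradient methods and quantization effects," in *Proc. 47th IEEE Conf. Decision and Control*, 2008; arXiv:0803.1202.

[6] S. A. Alghunaim, "Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis," arXiv:2608.16271, 2026.

[7] E. Anshelevich, D. Kempe, and J. Kleinberg, "Stability of load balancing algorithms in dynamic adversarial systems," *SIAM J. Computing*, vol. 37, no. 5, pp. 1656–1673, 2008.

[8] P. Berenbrink, T. Friedetzky, and R. Martin, "On the stability of dynamic diffusion load balancing," *Algorithmica*, vol. 50, no. 3, pp. 329–350, 2008.

[9] B. Morris and Y. Peres, "Evolving sets, mixing and heat kernel bounds," *Probability Theory and Related Fields*, vol. 133, no. 2, pp. 245–266, 2005.

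[10] L. Lovász and M. Simonovits, "The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume," in *Proc. 31st IEEE Symp. Foundations of Computer Science*, 1990, pp. 346–354.
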